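\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsf{ProtoMed}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}

\title{Regression with observed labels and topological dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majority votes, medoids and many other learning rules can only predict labels that occur in the training sample. Tsir Cohen and Kontorovich showed, by a four-point example, that such rules may fail to be Bayes-consistent under a metric loss. We ask whether the fault lies with the loss or with the label space. The answer is governed by topological dimension: a separable metrizable label space has a compatible metric under which some such rule is universally Bayes-consistent if and only if its dimension is at most one. The positive half covers all graphs and the Menger sponge. The negative half holds for asymmetric losses as well, and persists if every observed label may be exchanged for any of finitely many substitutes. In contrast, under a suitable metric, two observed labels and finite side information suffice in every dimension.
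\end{abstract}

\section{Introduction}

In multiclass classification, a learner loses nothing in the limit by never predicting a class it has not seen. The same holds in real-valued regression with the absolute loss, since some median of a sample is a sample point. Call a learner \emph{copying} if each value of its predictor is one of the training labels. Such learners are attractive when the labels are complicated objects, such as shapes or molecules, which are easier to compare than to synthesize.

\citet{TK22} studied regression from a metric space $(\X,\rho)$ to a metric space $(\Y,\ell)$, with $\ell$ as the loss. They observed that copying can fail there. Take three labels at mutual distance $1$ and a fourth at distance $1/2$ from each. If the first three are equally likely and the fourth never occurs, copying has risk $2/3$, while the Bayes risk is $1/2$. This example shapes their algorithm \textsf{MedNet}, which queries an oracle for nets of $\Y$ and names its predictions by a growing amount of side information.

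The example is easily repaired, either by moving the fourth label slightly farther away or by allowing it as a default prediction. Are such repairs always available? For instance, is there any metric on the square, inducing the usual topology, under which copying is consistent? What about the Y-shaped continuum, which contains rescaled copies of the example at every small scale?

\paragraph{Our contribution.}
We determine the separable metrizable label spaces on which copying is universally Bayes-consistent for some compatible metric. They are exactly the spaces of topological dimension at most one. From dimension two onward, neither a change of loss nor finitely many substitutes per label can help. If a prediction may instead be decoded from \emph{two} observed labels, the obstruction disappears, and in dimension $m$ only $O(m+1)$ bits of side information are needed. For a fixed metric, we also identify the best multiple of the Bayes risk that copying can guarantee.

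\paragraph{Related work.}
\citet{HKSW21} and \citet{GW21} gave strongly consistent multiclass learners on separable metric instance spaces. Both are copying, and our algorithm borrows the random Voronoi partition of the latter. After \citet{TK22}, metric losses were studied under adversarial responses by \citet{BJ23}, and in the realizable case without a moment assumption by \citet{THK26}. These works allow predictions outside the sample. \citet{EJ20} prove strong laws for medoids, whose target is the Fr\'echet mean restricted to the support. \citet{MLM26} use observed responses as anchors in regression, under a condition that the anchors cover the label space. In location theory, \citet{Hakimi64} showed that a network with weights on its vertices has a median at a vertex; thus on a finite metric graph, finitely many default labels repair copying. We know of no earlier work relating these questions to topological dimension.

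Our tools come from potential theory. The requirement that a median lie in the support is Frostman's maximum principle for the kernel $-\ell$, and its duality with the sweeping of measures is classical \citep{CD56,Landkof72}. Our construction takes place on a space of the type introduced by \citet{Laakso00}, and uses a process of the type studied by \citet{BE04}. The embedding into that space follows the idea of partial products \citep{Pasynkov65}. The use of a symmetric potential that controls either of two moving points was suggested by \citet{CTW93}. For analysis of reversible processes on one-dimensional spaces, see \citet{HT12}; the chains in our lower bound need not be reversible.

\section{Main results and overview of techniques}

A \emph{decoder of arity $k$} is a map $\Psi$ that assigns a finite nonempty list of labels to each element of $\Y^k$. For $A\subseteq\Y$, let $\Psi[A]$ be the union of the lists assigned to $A^k$. A learner is \emph{$\Psi$-restricted} if its predictor $h_n$ takes values in $\Psi[\{Y_1,\dots,Y_n\}]$. Copying is the case $\Psi(y)=\{y\}$. Reconstructing each prediction from $k$ sample labels and $b$ bits corresponds to lists of size $2^b$.

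Our lower bound applies to all \emph{admissible} losses, defined in Section~\ref{sec:def}. They include every power of a compatible metric and, for compact $\Y$, every continuous nonnegative loss that vanishes exactly on the diagonal.

\begin{theorem}\label{thm:main}
Let $\X$ be a separable metric space and $\Y$ a separable metrizable space.
\begin{enumerate}
\item[(i)] If $\dim\Y\le1$, then $\Y$ has a bounded compatible metric under which a copying learner is strongly Bayes-consistent for every distribution.
\item[(ii)] If $\dim\Y\ge2$, then for every admissible loss and every decoder $\Psi$ of arity one, there are a distribution with finitely many labels and an $\eps>0$ such that every $\Psi$-restricted learner satisfies $R(h_n)\ge R^*+\eps$ almost surely, for all $n$.
\item[(iii)] In every dimension, $\Y$ has a bounded compatible metric and a decoder $\Psi$ of arity two for which a $\Psi$-restricted learner is strongly Bayes-consistent for every distribution. If $\dim\Y=m<\infty$, the lists have size at most $C^{m+1}$ for an absolute constant $C$.
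\end{enumerate}
\end{theorem}

The decoder in (ii) need not be measurable, and its lists need not have bounded size. The theorem determines the least arity that permits universal consistency under some compatible metric. It is $0$ for finite $\Y$, it is $1$ for infinite $\Y$ of dimension at most one, and it is $2$ otherwise. (Arity $0$ means a fixed finite list, which fails on a point mass outside the list.)

The link between learning and geometry is the following. For a finitely supported distribution $p$ on $\Y$, put
\[
F_p(y):=\sum_b p(b)\,\ell(y,b).
\]
We say that $\ell$ has the \emph{medoid property} if every such $F_p$ attains its infimum over $\Y$ at a point of $\supp p$. More generally, let $\kappa(\ell)$ be the least $\kappa\ge1$ such that $\min_{\supp p}F_p\le\kappa\inf_\Y F_p$ for all such $p$. For a metric, $\kappa(\ell)\le2$.

\begin{theorem}\label{thm:fixed}
Let $(\X,\rho)$ and $(\Y,\ell)$ be separable metric spaces. The copying learner \alg\ satisfies $\limsup_n R(h_n)\le\kappa(\ell)R^*$ almost surely whenever $\E\ell(y_0,Y)<\infty$ for some $y_0$. If $1\le\kappa'<\kappa(\ell)$, no copying learner has this guarantee with $\kappa'$. In particular, some copying learner is Bayes-consistent for all these distributions if and only if $\ell$ has the medoid property.
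\end{theorem}

Two observations, proved in Appendix~\ref{app:deferred}, show what Theorem~\ref{thm:main} has to overcome. First, the only geodesic spaces with the medoid property are intervals and circles. So the metric in (i) is almost never a path metric. Second, for any metric $\varrho$ and $0<\alpha\le1$, the compatible metric $\varrho^\alpha$ has $\kappa\le2^\alpha$, and under it every distribution on at most $1+1/\alpha$ points has a median in its support. So (ii) cannot be proved by a counterexample of bounded size, or with a gap that is uniform over metrics.

For the lower bound, minimax duality turns the medoid property into Markov chains on finite subsets of $\Y$. Started at any point, such a chain is likely to hit any given nearby point before it travels far. Two harmonic functions map the chain to a planar martingale. If $\dim\Y\ge2$, this martingale would have to fill a set of positive area, which we show to be impossible.

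For the upper bound we go in the opposite direction. We take a process that hits points, on a space containing every one-dimensional separable metrizable space, and paste its Green functions at different scales into one symmetric function. This function obeys a minimum principle. The minimum principle is the medoid property, and its two-point case is the triangle inequality.

\paragraph{Open problem.}
We do not know whether the side information in Theorem~\ref{thm:main}(iii) has to grow with the dimension. Does universal consistency with a decoder of finite arity and lists of bounded size force $\dim\Y<\infty$?

\section{Definitions and notation}\label{sec:def}

Write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. The spaces $\X,\Y$ are nonempty. The examples $(X_i,Y_i)$ are iid copies of a Borel random pair $(X,Y)$, and $\mu$ is the law of $X$. The risk of a measurable $f:\X\to\Y$ is $R(f)=\E\ell(f(X),Y)$, and $R^*=\inf_fR(f)$. A learner is strongly Bayes-consistent if $R(h_n)\to R^*$ almost surely. Following \citet{TK22}, we call the condition $\E\ell(y_0,Y)<\infty$ \emph{boundedness in expectation} (BIE).

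A metric on $\Y$ is \emph{compatible} if it induces the given topology. A loss $\ell:\Y^2\to[0,\infty)$ is \emph{admissible} if it is continuous, vanishes on the diagonal, and has the following property: for every $y$ and every open $U\ni y$, there are an open $V\ni y$ and $r>0$ with $\ell\ge r$ on $(\Y\setminus U)\times V$. Such a loss is positive off the diagonal, and its restriction to a subspace is admissible. Given $\eta>0$, continuity lets us shrink $V$ so that
\begin{equation}\label{eq:adm}
y\in V\subseteq U,\qquad \ell\ge r\ \text{ on }(\Y\setminus U)\times V,\qquad \ell\le\eta^2r\ \text{ on }V\times V.
\end{equation}

We write $\dim\Y\le m$ if every finite open cover of $\Y$ has a finite open refinement in which no point lies in more than $m+1$ sets. A \emph{partition} between disjoint closed sets $A,B$ is a closed set whose complement is the union of two disjoint open sets, one containing $A$ and the other $B$. We use four standard facts about separable metrizable spaces \citep[Chapter 1]{Engelking78}.
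\begin{enumerate}
\item[(D1)] $\dim\Y\le1$ if and only if, for any two pairs $(A_1,B_1)$, $(A_2,B_2)$ of disjoint closed sets, there are partitions $L_i$ between $A_i$ and $B_i$ with $L_1\cap L_2=\emptyset$.
\item[(D2)] A space covered by countably many closed sets of dimension at most one has dimension at most one.
\item[(D3)] Every space embeds in a compact metrizable space of the same dimension.
\item[(D4)] A space of dimension $m<\infty$ embeds in $[0,1]^{2m+1}$.
\end{enumerate}
Finally, $E^\eps$ denotes the open $\eps$-neighborhood of a set $E\subseteq\R^2$.

\section{Medoids and Markov chains}\label{sec:lower}

In this section, $\ell$ is an admissible loss with the medoid property. Let $A\subseteq\Y$ be finite and nonempty, and let $o\in\Y$. Consider the game on $A\times A$ in which the player choosing $a$ pays $\ell(a,b)-\ell(o,b)$ to the player choosing $b$. By the medoid property its value is at most $0$. The minimax theorem therefore gives a probability vector $\lambda$ on $A$ with
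\begin{equation}\label{eq:dual}
\sum_{a\in A}\lambda_a\,\ell(a,b)\le\ell(o,b)\qquad\text{for all }b\in A.
\end{equation}
We would like to use these vectors as transition probabilities. The resulting chain may be reducible, and a square root fixes this.

\begin{lemma}\label{lem:chain}
Every finite $D\subseteq\Y$ with $|D|\ge2$ carries an irreducible Markov chain with the following property. Whenever $U,V,r,\eta$ satisfy \eqref{eq:adm} and $x,b\in V\cap D$, the chain started at $x$ hits $b$ before leaving $U$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Fix $o\in D$ and a distribution $p$ on $D\setminus\{o\}$. Take $\lambda$ as in \eqref{eq:dual} with $A=\supp p$. Since $\ell(b,b)=0$, the Cauchy--Schwarz inequality gives
\[
\sum_a\lambda_a\sqrt{\ell(a,b)}\le\sqrt{(1-\lambda_b)\,\ell(o,b)}\qquad(b\in A).
\]
The right side is at most $\sqrt{\ell(o,b)}$, and is strictly smaller for some $b\in A$. As $p$ was arbitrary, the game on $(D\setminus\{o\})^2$ with payoff $\sqrt{\ell(a,b)}-\sqrt{\ell(o,b)}$ has negative value. Mix an optimal strategy of the minimizer with a little of the uniform distribution. We obtain a vector $P(o,\cdot)$, positive on $D\setminus\{o\}$, such that
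\[
\sum_aP(o,a)\sqrt{\ell(a,b)}\le\sqrt{\ell(o,b)}\qquad\text{for all }b\in D\setminus\{o\}.
\]
The chain $(\xi_t)$ with transition matrix $P$ is irreducible. Start it at $x$, and let $\tau<\infty$ be the first time it is at $b$ or outside $U$. Then $\sqrt{\ell(\xi_{t\wedge\tau},b)}$ is a bounded supermartingale, so $\sqrt r\,\P(\xi_\tau\notin U)\le\sqrt{\ell(x,b)}\le\eta\sqrt r$.
\end{proof}

The second ingredient is a uniform version of L\'evy's theorem that a planar Brownian path has zero area. We claim no novelty for it, but include a proof for lack of a reference.

\begin{lemma}[proof in Section~\ref{app:mart}]\label{lem:mart}
There is a function $\phi$ with $\phi(\eps)\to0$ as $\eps\to0$ such that the following holds. Let $(M_t)_{t=0,1,\dots}$ be a martingale in $[0,1]^2$, where $M_0$ is constant and each $M_t$ takes finitely many values. Then
\[
\E\area\big(\{M_0,M_1,\dots\}^\eps\big)\le\phi(\eps).
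\]
\end{lemma}

\begin{theorem}\label{thm:lower}
If a separable metrizable space $\Y$ carries an admissible loss with the medoid property, then $\dim\Y\le1$.
\end{theorem}

\begin{proof}
We may assume that $\Y$ is infinite, and we verify (D1). Given the pairs $(A_i,B_i)$, $i=1,2$, choose open $A_i'\supseteq A_i$ and $B_i'\supseteq B_i$ with $\overline{A_i'}\cap\overline{B_i'}=\emptyset$. Let $D=\{y_1,y_2,\dots\}$ be a dense set of distinct points. For $n\ge2$, equip $D_n=\{y_1,\dots,y_n\}$ with the chain of Lemma~\ref{lem:chain}. Let $u_i^n(x)$ be the probability that the chain started at $x\in D_n$ reaches $B_i'$ without having visited $A_i'$. This function is $0$ on $A_i'$, is $1$ on $B_i'$, and is harmonic for the chain elsewhere.

\emph{Passing to a limit.} Fix $i$, $y\in\Y$ and $\eta\in(0,1)$. Choose an open $U\ni y$ that misses $A_i'$ or misses $B_i'$, and take $V$ as in \eqref{eq:adm}. Let $x,b\in V\cap D_n$. By Lemma~\ref{lem:chain} and the strong Markov property,
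\[
u_i^n(x)\ge(1-\eta)\,u_i^n(b)\quad\text{if $U$ misses $A_i'$},\qquad
1-u_i^n(x)\ge(1-\eta)(1-u_i^n(b))\quad\text{if $U$ misses $B_i'$}.
\]
Exchanging $x$ and $b$, we find in both cases that $|u_i^n(x)-u_i^n(b)|\le\eta$. The set $V$ does not depend on $n$. Pass to a subsequence along which $u^n=(u^n_1,u^n_2)$ converges at every point of $D$. By the last estimate, the limit extends to a continuous map $u=(u_1,u_2):\Y\to[0,1]^2$. Since $A_i'$ and $B_i'$ are open, $u_i=0$ on $\overline{A_i'}$ and $u_i=1$ on $\overline{B_i'}$.

\emph{The image has zero area.} Let $O$ be the complement of these four closures. Fix $y\in O$, take $V$ as in \eqref{eq:adm} with $U=O$ and $\eta=1/2$, and fix $x\in V\cap D$. Let $F\subseteq V\cap D$ be finite, and let $n$ be so large that $F\cup\{x\}\subseteq D_n$. Run the chain on $D_n$ from $x$, and stop it when it leaves $O$. Its image under $u^n$ is a martingale $(M_t)$ as in Lemma~\ref{lem:mart}.

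Each point of $F$ is visited with probability at least $1/2$. Hence each point of $u^n(F)^\eps$ belongs to $\{M_0,M_1,\dots\}^\eps$ with probability at least $1/2$. By Fubini's theorem,
\[
\area\big(u^n(F)^\eps\big)\le2\phi(\eps).
\]
Fatou's lemma gives the same bound for $u(F)^\eps$. Letting $F$ increase to $V\cap D$ gives it for $u(V\cap D)^\eps$, which contains $u(V)$. So $u(V)$ is a null set. Countably many such sets $V$ cover $O$, and hence $u(O)$ is null.

\emph{Conclusion.} Choose $(s_1,s_2)\in(0,1)^2\setminus u(O)$. Points outside $O$ are mapped to the boundary of the square, so $(s_1,s_2)\notin u(\Y)$. The sets $L_i=u_i^{-1}(s_i)$ are therefore disjoint, and $L_i$ is a partition between $A_i$ and $B_i$.
\end{proof}

\section{A universal medoid metric}\label{sec:upper}

The medoid property passes to subspaces. It therefore suffices to construct one metric space that has it and contains a topological copy of every space of dimension at most one.

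Let $\Omega=\R\times\{\pm1\}^\N$ with the product topology. We write its points as $x=(s,\omega)$ and $y=(t,\omega')$, and call $s$ the \emph{height} of $x$. The sets
\[
W_k=4^{-k}(2\Z+1),\qquad k\ge1,
\]
are pairwise disjoint. Put $x\sim y$ if $s=t$ and $\omega_k=\omega'_k$ for all $k$ with $s\notin W_k$. Each equivalence class has one or two points. Let $\Lambda$ be the set of classes.

Let $I$ be a bounded open interval and $S\subset\N$ a finite set, and put $W_S=\bigcup_{k\in S}W_k$. If $s,t$ lie in the same component $(\alpha,\beta)$ of $I\setminus W_S$, define
\[
g_{I,S}(s,t)=\frac{(\min\{s,t\}-\alpha)(\beta-\max\{s,t\})}{\beta-\alpha},
\]
and otherwise let $g_{I,S}(s,t)=0$. With $\chi_S(\omega)=\prod_{k\in S}\omega_k$, set
\begin{equation}\label{eq:green}
G_I(x,y)=\sum_{S}\chi_S(\omega)\chi_S(\omega')\,g_{I,S}(s,t),\qquad
K_j(x,y)=\max_{I\in\mathcal I_j}2^jG_I(x,y),
\end{equation}
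where $\mathcal I_j=\{(c-4^{-j},c+4^{-j}):c\in4^{-j}\Z\}$ for $j\ge0$.

We also need a random perturbation $x^\delta$ of $x=(s,\omega)$. Run a real Brownian motion from $s$ until it reaches $s\pm\delta$, and let its final position be the height of $x^\delta$. The $k$th sign of $x^\delta$ is a fresh independent uniform sign if the path met $W_k$, and is $\omega_k$ otherwise.

\begin{lemma}[proof in Section~\ref{app:green}]\label{lem:green}
The functions $G_I$ and $K_j$ are continuous, symmetric, and invariant under $\sim$ in each argument. Moreover:
\begin{enumerate}
\item[(a)] $0\le K_j\le3/4$ and $K_j(x,x)\ge3/16$.
\item[(b)] If $j\ge7$ and $K_j(x,y)>0$, then $K_{j-7}(x,y)\ge1/8$.
\item[(c)] If $x\not\sim y$, then $K_j(x,y)=0$ for all large $j$. If the heights differ by at least $2$, this holds for all $j$.
\item[(d)] If $x\not\sim y$ and $G_I(x,y)>0$, then for all small $\delta>0$ we have $G_I(x^\delta,y)>0$ almost surely and $\E G_I(x^\delta,y)=G_I(x,y)$.
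\end{enumerate}
\end{lemma}

Let $\theta=14/15$ and $\Phi_i=\theta^i(1-K_{7i})$. Call an index $i\ge0$ \emph{active} at $(x,y)$ if $K_{7i}(x,y)>0$, and define
\begin{equation}\label{eq:metric}
\ell(x,y)=\inf\Big(\big\{\tfrac{15}{16}\big\}\cup\big\{\Phi_i(x,y):i\text{ is active at }(x,y)\big\}\Big).
\end{equation}

\begin{theorem}\label{thm:laakso}
The function $\ell$ is continuous on $\Omega^2$ and induces a metric on $\Lambda$ with the medoid property.
\end{theorem}

\begin{proof}
The function $\ell$ is symmetric and invariant under $\sim$. If $x\sim y$, all indices are active by (a), so $\ell(x,y)=0$. If $x\not\sim y$, only finitely many are active by (c), so the infimum is attained, and it is positive by (a).

\emph{Continuity.} Define $\ell_N$ as in \eqref{eq:metric}, using only indices $i\le N$. It is upper semicontinuous because being active is an open condition. Suppose that $0<K_{7i}<1/16$ at some pair, so that $\Phi_i>\frac{15}{16}\theta^i$. If $i=0$, this exceeds $15/16$. If $i\ge1$, then by (b) the index $i-1$ is active and
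\[
\Phi_{i-1}\le\tfrac78\theta^{i-1}=\tfrac{15}{16}\theta^i<\Phi_i.
\]
Thus $\ell_N$ is unchanged if we replace the condition $K_{7i}>0$ by the closed condition $K_{7i}\ge1/16$. So $\ell_N$ is also lower semicontinuous. Wherever $\ell<\ell_N$, some index above $N$ is active. Then $N$ is active by (b), and $\ell_N\le\theta^N$. Hence $\ell_N\to\ell$ uniformly.

\emph{A mean value inequality.} We claim that if $x\not\sim y$, then
\begin{equation}\label{eq:super}
\E\,\ell(x^\delta,y)\le\ell(x,y)\qquad\text{for all small }\delta>0.
\end{equation}
This is clear if $\ell(x,y)=15/16$. Otherwise $\ell(x,y)=\theta^i(1-2^{7i}G_I(x,y))$ for some $i$ and some $I\in\mathcal I_{7i}$ with $G_I(x,y)>0$. By (d), for small $\delta$ the index $i$ is active at $(x^\delta,y)$. Therefore $\ell(x^\delta,y)\le\theta^i(1-2^{7i}G_I(x^\delta,y))$, and \eqref{eq:super} follows by taking expectations and using (d) again.

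\emph{The medoid property.} Let $p$ be finitely supported on $\Omega$. The continuous function $F_p$ equals $15/16$ outside a compact set, by (c), and is smaller on $\supp p$. So its minimizers form a nonempty compact set. Let $x$ be a minimizer of greatest height. If $x$ is equivalent to no point of $\supp p$, then \eqref{eq:super} gives $\E F_p(x^\delta)\le F_p(x)$ for small $\delta$, and $x^\delta$ is almost surely a minimizer. But $x^\delta$ is higher than $x$ with probability $1/2$, a contradiction. Hence a point of $\supp p$ minimizes $F_p$.

Finally, take $p$ uniform on $\{a,b\}$. The preceding conclusion says that $\ell(a,b)\le\ell(o,a)+\ell(o,b)$ for every $o$, which is the triangle inequality.
\end{proof}

\begin{lemma}[proof in Section~\ref{app:embed}]\label{lem:embed}
Every separable metrizable space of dimension at most one is homeomorphic to a subspace of $(\Lambda,\ell)$.
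\end{lemma}

\section{Algorithm and analysis}\label{sec:alg}

Let $\ell$ be a metric. We treat a general decoder $\Psi$ of arity $k\ge1$, since Section~\ref{sec:two} needs it. We assume that $\Psi$ is Borel as a map into finite sequences of labels. Order the tuples in $\N^k$ by their largest entry, breaking ties lexicographically. Concatenating the lists $\Psi(Y_{i_1},\dots,Y_{i_k})$ in this order gives a sequence of \emph{candidates} $C_1,C_2,\dots$. The first $m$ candidates depend only on $Y_1,\dots,Y_m$. For copying, $C_j=Y_j$.

\begin{algorithm}
\caption{\alg}
\KwIn{sample $(X_i,Y_i)_{i\in[n]}$, decoder $\Psi$ (by default, $\Psi(y)=\{y\}$)}
\KwOut{predictor $h_n:\X\to\Y$}
Let $m\gets\lfloor n^{1/4}\rfloor$\;
Let $V_1,\dots,V_m$ be the Voronoi cells of $X_1,\dots,X_m$\;
\For{$j\in[m]$}{
Let $c_j$ minimize $\sum_{m<i\le n:\,X_i\in V_j}\ell(c,Y_i)$ over $c\in\{C_1,\dots,C_m\}$\;
}
\Return the function $h_n$ equal to $c_j$ on $V_j$\;
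\end{algorithm}

All ties go to the smallest index. The copying version evaluates $O(n^{5/4})$ distances between training points or training labels, and uses no other information about $\Y$.

\begin{theorem}\label{thm:alg}
Let $(\X,\rho)$ and $(\Y,\ell)$ be separable metric spaces. Suppose that $1\le\kappa<\infty$ and
\begin{equation}\label{eq:kappa}
\min_{\Psi[\supp p]}F_p\le\kappa\inf_\Y F_p\qquad\text{for all finitely supported }p.
\end{equation}
Assume either that $\ell$ is bounded, or that $\Psi(y)=\{y\}$ and BIE holds. Then \alg\ satisfies $\limsup_nR(h_n)\le\kappa R^*$ almost surely.
\end{theorem}

\begin{proof}
Let $H_m$ be the set of predictors that are constant on each $V_j$, with values in $\{C_1,\dots,C_m\}$. It depends only on the first $m$ examples and has at most $m^m$ elements. The algorithm minimizes over $H_m$ the empirical risk on the other $n-m$ examples.

\emph{Estimation.} Fix $y_0$. Almost surely, $\max_{j\le m}\ell(y_0,C_j)\le m$ for all large $m$. This is clear for bounded $\ell$. For copying it holds because BIE implies $\ell(y_0,Y_j)/j\to0$ almost surely. Condition on first $m$ examples that satisfy this inequality. For $h\in H_m$, the centered loss $\ell(h(X),Y)-\ell(y_0,Y)$ then lies in $[-m,m]$. By Hoeffding's inequality, the probability that its empirical mean deviates from its expectation by more than $\eps$ for some $h\in H_m$ is at most
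\[
2m^m\exp\big(-(n-m)\eps^2/(2m^2)\big).
\]
This is summable in $n$, and centering does not change the minimizers. By Borel--Cantelli, $R(h_n)-\min_{H_m}R\to0$ almost surely.

\emph{Approximating the labels.} Almost surely, the $X_i$ are dense in the support of $X$ and the $Y_i$ are dense in the support of $Y$. Fix such a realization and $\eps>0$. Expectations below refer to a fresh pair $(X,Y)$.

There is a measurable $f$ with finitely many values and $R(f)\le R^*+\eps$. Indeed, any $f$ of finite risk has $\E\ell(f(X),y_0)<\infty$, so we may round its values to the nearest of the first $N$ points of a dense sequence and apply dominated convergence. For the same reason, for large $N$ the nearest-point map $q:\Y\to\{Y_1,\dots,Y_N\}$ satisfies $\E\ell(Y,q(Y))\le\eps$.

Let $E_1,\dots,E_r$ be the level sets of $f$; we may assume that each has positive measure. Apply \eqref{eq:kappa} to the law of $q(Y)$ given $X\in E_i$, and let $a_i$ attain the minimum on the left. Each $a_i$ is a candidate. The predictor $g$ equal to $a_i$ on $E_i$ satisfies
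\[
R(g)\le\E\ell(g(X),q(Y))+\eps\le\kappa\,\E\ell(f(X),q(Y))+\eps\le\kappa(R^*+2\eps)+\eps.
\]

\emph{Approximating the cells.} Fix $\eta>0$. By inner regularity, there are closed sets $E_i'\subseteq E_i$ of total measure greater than $1-\eta$. Remove from each the points within distance $\delta$ of another. For small $\delta$, the remaining sets $E_i''$ still have total measure greater than $1-\eta$, and their mutual distances are at least $\delta$. Label $V_j$ by $a_i$ if $\rho(X_j,E_i'')<\delta/2$, and by $a_1$ if there is no such $i$. For large $m$ this defines some $g_m\in H_m$. It agrees with $g$ at every point of $\bigcup_iE_i''$ whose distance to $\{X_1,\dots,X_m\}$ is less than $\delta/2$. By density, $\mu(g_m\ne g)\le2\eta$ for large $m$, and then
\[
R(g_m)\le R(g)+2\eta\max_{i,j}\ell(a_i,a_j).
\]
Letting $\eta\to0$ and then $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and \ref{thm:main}(i)]
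The upper bound in Theorem~\ref{thm:fixed} is a case of Theorem~\ref{thm:alg}. For the lower bound, let $Y\sim p$ be independent of $X$, with $p$ finitely supported. Then $R(h)=\E F_p(h(X))$. Hence, for any loss and any $\Psi$-restricted learner,
\begin{equation}\label{eq:indep}
R^*=\inf_\Y F_p,\qquad R(h_n)\ge\min_{\Psi[\supp p]}F_p\quad\text{almost surely}.
\end{equation}
The lower bound now follows from the definition of $\kappa(\ell)$. If $\dim\Y\le1$, Theorem~\ref{thm:laakso} and Lemma~\ref{lem:embed} give a bounded compatible metric with $\kappa(\ell)=1$. This proves Theorem~\ref{thm:main}(i).
\end{proof}

\section{Extensions}

Call a decoder \emph{exact} for $\ell$ if \eqref{eq:kappa} holds with $\kappa=1$.

\subsection{One label with side information}

By \eqref{eq:indep}, the following result implies Theorem~\ref{thm:main}(ii).

\begin{theorem}\label{thm:one}
If a separable metrizable space $\Y$ has an admissible loss with an exact decoder of arity one, then $\dim\Y\le1$.
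\end{theorem}

\begin{proof}
Fix a compatible metric $\varrho$. Let $E_j$ be the set of labels $a$ such that every element of $\Psi(a)\setminus\{a\}$ is at $\varrho$-distance at least $1/j$ from $a$. The lists are finite, so the sets $E_j$ cover $\Y$.

Fix $j$ and $y\in\Y$. Let $U$ be the open $\varrho$-ball of radius $1/(2j)$ about $y$, take $V$ and $r$ as in \eqref{eq:adm} with $\eta=1$, and put $E=V\cap E_j$. Let $p$ be finitely supported in $E$. Every $z\in\Psi[\supp p]\setminus\supp p$ lies outside $U$, so $F_p(z)\ge r$. On the other hand, $F_p\le r$ on $\supp p$. Exactness therefore gives
\[
\min_{\supp p}F_p\le F_p(o)\qquad\text{for all }o\in\Y.
\]
For fixed positive weights, both sides are continuous in the positions of the atoms. So the inequality persists for $p$ supported in $\overline E$. Theorem~\ref{thm:lower} gives $\dim\overline E\le1$. Countably many of the sets $\overline E$ cover $\Y$, and (D2) applies.
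\end{proof}

\subsection{Two labels with side information}\label{sec:two}

A single label specifies a location, whereas a pair also specifies a scale. We can exploit this with a metric under which moving to a nearby point of a net brings one closer to all distant labels at once. A median can then be taken to be a sample point or a net point, at a scale determined by two sample points.

\begin{theorem}[proof in Section~\ref{app:two}]\label{thm:two}
Let $(\Y,\varrho)$ be totally bounded, with diameter less than $1$. There are a metric $\ell$ with $\varrho^{1/4}/\sqrt5\le\ell\le\sqrt5\,\varrho^{1/4}$ and a Borel decoder of arity two that is exact for $\ell$. If $(\Y,\varrho)$ is a subspace of $(\R^k,\|\cdot\|_\infty)$, $k\ge1$, the lists have size at most $C^k$ for an absolute constant $C$.
\end{theorem}

By (D3), every separable metrizable space has such a compatible $\varrho$. By (D4), in dimension $m$ we may take $k=2m+1$. Together with Theorem~\ref{thm:alg}, this proves Theorem~\ref{thm:main}(iii).

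\appendix

\section{Deferred results}\label{app:deferred}

\begin{proposition}
Let $\varrho$ be a metric and $0<\alpha\le1$. Then $\kappa(\varrho^\alpha)\le2^\alpha$. Under $\varrho^\alpha$, if $|\supp p|\le1+1/\alpha$, then $F_p$ attains its infimum on $\supp p$.
\end{proposition}

\begin{proof}
Let $\supp p=\{a_1,\dots,a_k\}$, let $o\notin\supp p$, and put $r_i=\varrho(o,a_i)$. If $r_i$ is the smallest, then $\varrho(a_i,a_j)\le2r_j$ for all $j$, which gives the first claim. For the second, take the probability vector $\lambda_i\propto1/r_i$. For each $j$,
\[
\sum_{i\ne j}\lambda_i\varrho(a_i,a_j)^\alpha\le r_j^\alpha\sum_{i\ne j}\lambda_i\Big(1+\alpha\frac{r_i}{r_j}\Big)=r_j^\alpha\big(1-\lambda_j+\alpha(k-1)\lambda_j\big)\le r_j^\alpha.
\]
Averaging over $p$ gives $\sum_i\lambda_iF_p(a_i)\le F_p(o)$.
\end{proof}

\begin{proposition}
A geodesic metric space has the medoid property if and only if it is isometric to an interval of $\R$ (possibly degenerate or unbounded) or to a circle with its arc-length metric.
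\end{proposition}

\begin{proof}
On an interval or circle, $F_p$ is concave between consecutive atoms. On an interval it also increases away from their convex hull. This proves sufficiency.

Assume the medoid property. We first show that the interior of any geodesic segment $\gamma$ is open in the space. Otherwise some $c\notin\gamma$, at distance $r>0$ from $\gamma$, has a nearest point $o\in\gamma$ such that $\gamma$ extends by $2r$ on both sides of $o$. Let $a,b$ be the points of $\gamma$ at distance $r$ from $o$. With $A=\{a,b,c\}$, \eqref{eq:dual} reads
\[
2r\lambda_b+\lambda_c\ell(c,a)\le r,\qquad 2r\lambda_a+\lambda_c\ell(c,b)\le r,\qquad \lambda_a\ell(a,c)+\lambda_b\ell(b,c)\le r.
\]
If $\lambda_c>0$, adding the first two inequalities gives $\ell(a,c)+\ell(b,c)\le2r$. If $\lambda_c=0$, then $\lambda_a=\lambda_b=1/2$, and the third gives the same bound. So $a$ and $b$ are also nearest points to $c$. Repeating the argument at $a$, we find two points of $\gamma$ at distance $3r$ from each other and at distance $r$ from $c$. This is impossible.

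Now let $x$ be any point of a space with at least two points, and let $\gamma$ be a segment of length $L>0$ starting at $x$. Either $\gamma$ contains the open ball of radius $L/4$ about $x$, or that ball contains some $c\notin\gamma$. In the latter case, a geodesic from $c$ to $\gamma(L/4)$ first meets $\gamma$ at an endpoint. Its length is less than $L/2$, so this endpoint is $x$, and $x$ is interior to a segment. Thus every point has a neighborhood isometric to an interval. The space is a connected metrizable $1$-manifold, possibly with boundary, and hence an interval or a circle. Its metric, being geodesic, is given by arc length.
\end{proof}

\section{Auxiliary proofs}

\subsection{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

For $w\in C([0,1],\R^2)$ and $\eps\ge0$, let $\mathsf A_\eps(w)$ be the area of the closed $\eps$-neighborhood of the range of $w$. Then $\mathsf A_\eps(w)\le\pi(\|w\|_\infty+\eps)^2$ and $\mathsf A_{\eps+\delta}(w)\downarrow\mathsf A_\eps(w)$ as $\delta\downarrow0$. The latter implies that $\mathsf A_\eps$ is upper semicontinuous in $w$. A planar Brownian path $B$ has zero area almost surely \citep[Theorem 2.24]{MP10}, so $\E\mathsf A_\eps(B)\to0$ as $\eps\to0$.

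Let $\mathcal M$ be the set of laws of continuous planar martingales $(Z_t)_{t\in[0,1]}$ such that $Z_0=0$ and $|Z_t|^2-t$ is a martingale. The Burkholder--Davis--Gundy inequality gives, uniformly over $\mathcal M$,
\begin{equation}\label{eq:bdg}
\E\sup_{s\le v\le t}|Z_v-Z_s|^4\le C(t-s)^2.
\end{equation}
This yields tightness. It also yields the uniform integrability needed to pass both martingale properties to weak limits. So $\mathcal M$ is weakly compact.

\emph{Step 1: $\E\mathsf A_0(Z)=0$ for every law in $\mathcal M$.}
The quadratic covariation matrix of $Z$ has trace $t$. On an extended probability space we can therefore write $Z=\int\sigma\,dB$, where $B$ is a planar Brownian motion and $\sigma$ is a progressively measurable $2\times2$ matrix process of Frobenius norm $1$ \citep[Section 3.4]{KS91}.

Divide $[0,1]$ into intervals $I_i$ of length $h$, where $1/h\in\N$. On each interval, let $\sigma^h$ be the average of $\sigma$ over the preceding interval, with $\sigma^h=0$ on the first. Then $\sigma^h$ is adapted, its norm is at most $1$, and
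\[
\Delta_h:=\E\int_0^1\|\sigma-\sigma^h\|^2\,dt\to0\qquad(h\to0).
\]
Let $e_i$ be the supremum over $I_i$ of the norm of $\int(\sigma-\sigma^h)\,dB$, integrated from the left endpoint of $I_i$. Doob's inequality gives $\sum_i\E e_i^2\le4\Delta_h$.

Fix $\delta>0$, and let $B^{(i)}$ be the increment process of $B$ on $I_i$, rescaled to a Brownian motion on $[0,1]$. By considering a maximal $\delta\sqrt h$-separated subset, we can cover $B(I_i)$ by at most $4\mathsf A_{\delta/2}(B^{(i)})/(\pi\delta^2)$ discs of radius $\delta\sqrt h$. The same holds for any $1$-Lipschitz affine image of $B(I_i)$, and $Z(I_i)$ lies within $e_i$ of such an image. Therefore
\[
\area Z(I_i)\le16h\,\mathsf A_{\delta/2}(B^{(i)})\qquad\text{on the event }e_i\le\delta\sqrt h.
\]
By \eqref{eq:bdg} and Cauchy--Schwarz, the complementary event contributes at most $C'h\,\P(e_i>\delta\sqrt h)^{1/2}$ to $\E\area Z(I_i)$. Moreover,
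\[
\sum_ih\,\P(e_i>\delta\sqrt h)^{1/2}\le\Big(\sum_ih\,\P(e_i>\delta\sqrt h)\Big)^{1/2}\le\frac{2\sqrt{\Delta_h}}{\delta}.
\]
Summing over $i$ gives $\E\mathsf A_0(Z)\le16\,\E\mathsf A_{\delta/2}(B)+2C'\sqrt{\Delta_h}/\delta$. Let $h\to0$ and then $\delta\to0$.

\emph{Step 2: uniformity.}
By \eqref{eq:bdg}, $\mathsf A_\eps(Z)$ is uniformly integrable over $\mathcal M$. Its expectation is thus an upper semicontinuous function on the compact set $\mathcal M$. By Step 1, these functions decrease pointwise to $0$ as $\eps\downarrow0$. Dini's theorem gives
\[
\psi(\eps):=\sup_{\mathcal M}\E\mathsf A_\eps(Z)\to0.
\]

\emph{Step 3: discrete martingales.}
By monotone convergence it suffices to treat $M_0,\dots,M_N$, with a bound independent of $N$. Realize this sequence on the space of a real Brownian motion $\beta$, using $\beta_t-\beta_{t-1}$ to sample $M_t$ from its conditional law given $M_0,\dots,M_{t-1}$. In the Brownian filtration, $\widetilde M_s=\E[M_N\mid\mathcal F_s]$ is a continuous martingale that agrees with $M$ at integer times. After time $N$, continue it with the increments of an independent planar Brownian motion.

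Let $Q_s$ be the trace of the quadratic covariation of $\widetilde M$. Then $Q_s\to\infty$ and $\E Q_N=\E|M_N-M_0|^2\le2$. Changing time by the inverse of $Q$ gives $\widetilde M_s-M_0=Z_{Q_s}$, where $Z$ is a continuous martingale whose covariation at time $v$ has trace $v$. For every $T>0$, the law of $(Z_{Tv}/\sqrt T)_{v\le1}$ belongs to $\mathcal M$. If $Q_N\le T$, the points $M_0,\dots,M_N$ lie in $M_0+Z([0,T])$. Hence
\[
\E\area\big(\{M_0,\dots,M_N\}^\eps\big)\le T\psi(\eps/\sqrt T)+\frac2T(1+2\eps)^2.
\]
Let $\phi(\eps)$ be the infimum of the right side over $T$. Then $\phi(\eps)\to0$ as $\eps\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:green}}\label{app:green}

Each $g_{I,S}$ is symmetric, nonnegative, and $1$-Lipschitz in each variable. It is at most a quarter of the length of the relevant component, and it vanishes when either argument lies in $W_S$. There are $2^{k-1}$ sets with $\max S=k$, and for these $g_{I,S}\le4^{-k}/2$. Therefore
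\begin{equation}\label{eq:tail}
\sum_{S\not\subseteq[j]}\sup g_{I,S}\le2^{-j}/4.
\end{equation}
The series in \eqref{eq:green} converges uniformly, so $G_I$ is continuous. It is symmetric, and it is invariant under $\sim$ because the terms with $k\in S$ vanish at heights in $W_k$. The family $\mathcal I_j$ is locally finite, so $K_j$ is nonnegative and has the same three properties.

Say that $I$ \emph{links} $x$ and $y$ if $s,t\in I$ and $I$ meets $W_k$ whenever $\omega_k\ne\omega_k'$. If $I$ does not link them, then $G_I(x,y)=0$. Indeed, either all terms vanish, or there is a $k$ with $\omega_k\ne\omega'_k$ and $I\cap W_k=\emptyset$, and the terms $S$ and $S\triangle\{k\}$ cancel. If $x\not\sim y$, no sufficiently short interval links them. Also, every interval in $\mathcal I_j$ has length at most $2$. This proves (c).

\emph{Proof of (a).} For $I\in\mathcal I_j$, each of the $2^j$ sets $S\subseteq[j]$ contributes at most $4^{-j}/2$. With \eqref{eq:tail}, this gives $K_j\le3/4$. For the lower bound, choose $I\in\mathcal I_j$ whose center $c$ satisfies $|s-c|\le4^{-j}/2$. The disjoint sets $W_1,\dots,W_j$ lie in $4^{-j}\Z$, which meets $I$ only at $c$. So at least half of the sets $S\subseteq[j]$ have $W_S\cap I=\emptyset$. For these, $g_{I,S}(s,s)\ge\frac38\,4^{-j}$. All terms of $G_I(x,x)$ are nonnegative, and hence $K_j(x,x)\ge3/16$.

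\emph{Proof of (b).} Some $I\in\mathcal I_j$ links $x$ and $y$. For any $I'\in\mathcal I_{j-7}$, compare $G_{I'}(x,y)$ and $G_{I'}(x,x)$ term by term. If $\chi_S(\omega)=\chi_S(\omega')$, the terms differ by at most $|s-t|\le2\cdot4^{-j}$. Otherwise $W_S$ meets $I$, and each term has absolute value at most $\dist(s,W_S)\le2\cdot4^{-j}$. Use these bounds for $S\subseteq[j]$, and \eqref{eq:tail} for the other sets. We get
\[
|G_{I'}(x,y)-G_{I'}(x,x)|\le2^j\cdot4\cdot4^{-j}+2^{-j}/2=\tfrac92\,2^{-j}.
\]
By (a), $K_{j-7}(x,y)\ge\frac3{16}-\frac9{256}>\frac18$.

\emph{Proof of (d).} Since $G_I(x,y)>0$, we have $s\in I$. For small $\delta$, the interval $J=(s-\delta,s+\delta)$ is contained in $I$ and does not link $x$ and $y$. Let $B$ be the Brownian motion that defines $x^\delta$, let $\tau$ be its exit time from $J$, and let $H_S$ be the event that $B([0,\tau])$ misses $W_S$. We claim that
\begin{equation}\label{eq:mean}
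g_{I,S}(s,t)=g_{J,S}(s,t)+\E\big[g_{I,S}(B_\tau,t)\,\mathbf 1_{H_S}\big].
\end{equation}
If $s\in W_S$, all three terms vanish. Otherwise let $(\alpha,\beta)$ be the component of $J\setminus W_S$ that contains $s$. The function $g_{I,S}(\cdot,t)-g_{J,S}(\cdot,t)$ is affine on $[\alpha,\beta]$, because if $t\in(\alpha,\beta)$ the two slopes both jump by $-1$ at $t$. So its value at $s$ is its expected value at the exit point of $B$ from $(\alpha,\beta)$. At that point $g_{J,S}(\cdot,t)$ vanishes. The exit point is $B_\tau$ on $H_S$, and otherwise it lies in $W_S$, where $g_{I,S}(\cdot,t)$ vanishes too. This proves \eqref{eq:mean}.

Given $B$, the conditional expectation of $\chi_S$ at the signs of $x^\delta$ is $\chi_S(\omega)\mathbf 1_{H_S}$. Multiply \eqref{eq:mean} by $\chi_S(\omega)\chi_S(\omega')$ and sum over $S$. Since $G_J(x,y)=0$, we obtain $G_I(x,y)=\E G_I(x^\delta,y)$.

Finally, for each fixed $k$ with $s\notin W_k$, the $k$th sign is never resampled once $\delta$ is small. So, given any neighborhood of the class of $x$, all possible values of $x^\delta$ lie in it for small $\delta$. The function $G_I(\cdot,y)$ is continuous and positive on that class, and hence $G_I(x^\delta,y)>0$.\qed

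\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

By (D3), we may assume that $\Y$ is a compact metric space. By a theorem of Hurewicz, there is a continuous $h:\Y\to\R$ with totally disconnected fibers. We recall the argument.

For $\eps>0$, consider the functions in $C(\Y)$ that are nonconstant on every compact connected set of diameter at least $\eps$. They form an open set, by compactness of the space of such sets in the Hausdorff metric. They are also dense. To see this, given $f$, take a finite open cover $(U_i)$ by sets of diameter less than $\eps$ on which $f$ varies little, with no point in three sets. Let $(\varphi_i)$ be a subordinate partition of unity, and put $f'=\sum_it_i\varphi_i$ with distinct $t_i$ close to $f(U_i)$. On a fiber of $f'$, the vector $(\varphi_i)_i$ takes only finitely many values. So each component of the fiber lies in one $U_i$. Baire's theorem now gives $h$.

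Consider the pairs $(J,C)$ in which $J$ is a closed interval with rational endpoints and $C$ is relatively clopen in $h^{-1}(J)$. There are countably many, since a compact metric space has countably many clopen subsets. List them as $(J_k,C_k)_{k\ge1}$, repeating each infinitely often. Put $\omega_k(y)=-1$ if $y\in C_k$ and $h(y)$ lies in a component of $\R\setminus W_k$ that is contained in $J_k$. Otherwise put $\omega_k(y)=1$. Let $e(y)\in\Lambda$ be the class of $(h(y),\omega(y))$.

The function $\omega_k$ is locally constant on $h^{-1}(\R\setminus W_k)$. Hence, if $y_n\to y$, every limit point of the relatively compact sequence $(h(y_n),\omega(y_n))$ is equivalent to $(h(y),\omega(y))$. Since $\ell$ is continuous on $\Omega^2$, the map $e$ is continuous.

Suppose that $y\ne y'$ and $h(y)=h(y')=t$. The fiber $h^{-1}(t)$ is compact and totally disconnected, so it is covered by disjoint open subsets $U\ni y$ and $U'\ni y'$ of $\Y$. By compactness, some rational closed interval $J$ with $t$ in its interior has $h^{-1}(J)\subseteq U\cup U'$. Then $C=U\cap h^{-1}(J)$ is relatively clopen. For all large $k$ with $(J_k,C_k)=(J,C)$, we have $t\notin W_k$, $\omega_k(y)=-1$ and $\omega_k(y')=1$. So $e(y)\ne e(y')$. Thus $e$ is a continuous injection of a compact space into a metric space, and hence an embedding.\qed

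\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\emph{The metric.} Choose finite sets $N_0\subseteq N_1\subseteq\cdots$, where $N_j$ is a maximal subset of $\Y$ with pairwise distances at least $9^{-j}$. The set $N_0$ is a singleton. Let $\pi_j(x)$ be a nearest point of $N_j$ to $x$, with ties broken in a fixed order, and put $w_j(x)=\varrho(x,N_j)<9^{-j}$. Define
\[
d_j(x,y)=\min\{\varrho(x,y),\,w_j(x)+w_j(y)\},\qquad d=\sum_{j\ge0}3^jd_j,\qquad\ell=\sqrt d.
\]
Each $d_j$ is a pseudometric, because $w_j$ is nonnegative and $1$-Lipschitz. We claim that
\begin{equation}\label{eq:holder}
\sqrt\varrho/5\le d\le5\sqrt\varrho.
\end{equation}
Let $t=\varrho(x,y)>0$. The upper bound follows from $\sum_j3^j\min\{t,2\cdot9^{-j}\}\le\frac32\sqrt t+3\sqrt t$, where the sum is split at the last $j$ with $9^{-j}\ge t$. For the lower bound, let $i$ be the largest index such that $i=0$ or $9^{-i}\ge2t$. Either $\pi_i(x)=\pi_i(y)$, or these two points are at distance at least $2t$. In both cases $w_i(x)+w_i(y)\ge t$. Since $9^{-i-1}<2t$, we get $d(x,y)\ge3^it\ge\sqrt t/(3\sqrt2)$. This proves \eqref{eq:holder}, so $\ell$ is a metric with the stated bounds.

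The key property of $d$ is that
\begin{equation}\label{eq:descent}
d(\pi_j(x),b)\le d(x,b)-\tfrac13\,d(x,\pi_j(x))\qquad\text{whenever }\varrho(x,b)\ge2\cdot9^{-j}.
\end{equation}
To prove it, put $z=\pi_j(x)$ and $H=\sum_{i\ge j}3^iw_i(x)\ge3^jw_j(x)$. For $i\ge j$, we have $d_i(x,b)=w_i(x)+w_i(b)$, $d_i(z,b)\le w_i(b)$ and $d_i(x,z)\le w_i(x)$. For the other indices, $\sum_{i<j}3^id_i(x,z)\le3^jw_j(x)/2\le H/2$. Hence $d(x,b)-d(z,b)\ge H/2$ and $d(x,z)\le3H/2$, which gives \eqref{eq:descent}.

\emph{The decoder.} Let $M=10^{12}$. For $0<r<1$, let $j(r)$ be the least $j$ with $2\cdot9^{-j}\le r$, so that $r/18<9^{-j(r)}\le r/2$. Put
\[
L(a,r)=\{z\in N_{j(r/M)}:\varrho(a,z)\le2Mr\},\qquad L(a,0)=\emptyset.
\]
Set $\Psi(a,a)=\{a\}$. For $a\ne a'$, define
\begin{equation}\label{eq:list}
\begin{gathered}
T=\varrho(a,a'),\qquad j=j(T/2),\qquad z=\pi_j(a),\qquad s=\varrho(a,z),\\
\Psi(a,a')=\{a,z\}\cup L(a,T)\cup L(a,s).
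\end{gathered}
\end{equation}
List $a$ first, and then the remaining points according to a fixed enumeration of $\bigcup_iN_i$. This makes $\Psi$ Borel. In $(\R^k,\|\cdot\|_\infty)$, a volume argument gives $|L(a,r)|\le(72M^2+1)^k$.

\emph{Exactness.} Let $A$ be finite and nonempty, and let $o\notin A$. We find a random point $\zeta\in\Psi[A]$ such that
\begin{equation}\label{eq:dom}
\E\,\ell(\zeta,b)\le\ell(o,b)\qquad\text{for all }b\in A.
\end{equation}
Since $A\subseteq\Psi[A]$, averaging \eqref{eq:dom} over any $p$ with support $A$ proves exactness.

Let $a$ be a $\varrho$-nearest point of $A$ to $o$, and put $t=\varrho(o,a)$. By \eqref{eq:holder}, $\ell(o,b)\ge t^{1/4}/\sqrt5$ for all $b\in A$. Consequently,
\begin{equation}\label{eq:near}
\ell(v,b)\le\ell(o,b)\qquad\text{whenever }b\in A\text{ and }\varrho(v,b)\le2t/M.
\end{equation}
Call $b\in A$ \emph{near} if $\varrho(a,b)<t/M$, and \emph{far} otherwise. If no point is far, take $\zeta=a$. Otherwise let $a'$ be a far point closest to $a$, and use the notation of \eqref{eq:list}. Note that $T\ge t/M$ and $T/36<9^{-j}\le T/4$. There are three cases.

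\emph{Case 1: some $r\in\{T,s\}$ lies in $[t/M,Mt]$.} Take $\zeta=\pi_{j(r/M)}(o)$. Since $2\cdot9^{-j(r/M)}\le t$, inequality \eqref{eq:descent} applies to $x=o$ and every $b\in A$. Also $\varrho(a,\zeta)\le2t\le2Mr$, so $\zeta\in L(a,r)$.

\emph{Case 2: $T>Mt$ and $s<t/M$.} Take $\zeta=z$. Near points are covered by \eqref{eq:near}. We have $\varrho(o,z)\le2t<9^{-j}/2$, so $\pi_j(o)=z$. Every far $b$ satisfies $\varrho(o,b)\ge T-t\ge2\cdot9^{-j}$, and \eqref{eq:descent} applies to $x=o$.

\emph{Case 3: $T>Mt$ and $s>Mt$.} Put
\[
q=\frac{3d(o,a)}{d(a,z)}\le75\sqrt{t/s}<1.
\]
Let $\zeta=z$ with probability $q$, and $\zeta=a$ otherwise. For far $b$, \eqref{eq:descent} with $x=a$ gives
\[
\E\,d(\zeta,b)\le d(a,b)-d(o,a)\le d(o,b),
\]
and \eqref{eq:dom} follows by Jensen's inequality. For near $b$, we have $\varrho(z,b)\le2s$. By \eqref{eq:holder},
\[
\E\,\ell(\zeta,b)\le\sqrt5\,(t/M)^{1/4}+75\sqrt{t/s}\,\sqrt5\,(2s)^{1/4}\le203\,(t/M)^{1/4}\le t^{1/4}/\sqrt5\le\ell(o,b).
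\]
This proves \eqref{eq:dom} in all cases.\qed

\end{document}
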